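\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\RN}{\mathbb{R}}
\newcommand{\St}{\mathrm{St}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof that PCA by Optimisation of Symmetric Functions has no Spurious Local Optima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Principal Component Analysis (PCA) is usually posed as maximising the trace of the covariance matrix of the projected data. Eftekhari and Hauser showed that any other elementary symmetric polynomial of its eigenvalues serves equally well: the maximisers are the same, local optima are global, and the remaining stationary points are strict saddle points.

This paper proves their theorem in about a page. We rotate a single column of the unknown matrix, and read off both the stationary points and their type from the value of the objective along this rotation. The proof uses the spectral theorem, the expansion of a determinant, and compactness. It needs no separate treatment of repeated singular values, and it covers rank-deficient data.
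\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a data matrix $A\in\RN^{m\times n}$ and a target dimension $p\le n$. The Stiefel manifold $\St(n,p)$ consists of the matrices $X\in\RN^{n\times p}$ with $X^*X=I_p$, where $*$ denotes transposition. Each such $X$ reduces the data to $AX$, and Principal Component Analysis (PCA) selects $X$ by maximising the trace of $X^*A^*AX$.

To describe the solutions, let $\sigma_1^2\ge\cdots\ge\sigma_n^2$ be the eigenvalues of $A^*A$. We call a full-rank matrix $X\in\RN^{n\times p}$ \emph{leading} if $\range(X)$ has an orthonormal basis of eigenvectors of $A^*A$ with eigenvalues $\sigma_1^2,\dots,\sigma_p^2$. Equivalently, $\range(X)=\range(V_p)$ for some $p$-leading right singular factor $V_p$ of $A$. We define \emph{trailing} matrices in the same way, with the $p$ smallest eigenvalues.

A feasible point $X$ of a program with objective $f$ is \emph{stationary} if $f(X(t))$ has zero derivative at $t=0$ for every smooth feasible curve with $X(0)=X$. The second derivative at $t=0$ is then the Hessian of $f$ on the feasible set, evaluated at the velocity $\dot X(0)$. This velocity is an \emph{ascent direction} if the second derivative is positive, and a \emph{descent direction} if it is negative. A stationary point with directions of both kinds is a \emph{strict saddle point}.

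\paragraph{Motivation.}
Eftekhari and Hauser \cite{EH} replaced the trace with an arbitrary elementary symmetric polynomial of the eigenvalues. They showed that the resulting program still performs PCA, and that its stationary points are global optima or strict saddle points. Their proof, the only one we know for the whole family, has four components: a differentiation formula for spectral functions \cite{LS}, a classification of the stationary points by multiplicities of singular values, a formula for the Hessian of a quotient of spectral functions, and the computation of a matrix of Lagrange multipliers.

\paragraph{Contributions.}
We give a proof that needs none of these components. After diagonalising the small matrix $X^*A^*AX$, we rotate one column of $X$ out of $\range(X)$. The first derivative along such rotations shows that the columns of a stationary point with positive objective value are eigenvectors of $A^*A$. Once this is known, the same expansion becomes exact: the objective changes by a positive multiple of $(\lambda_j-\lambda_i)\sin^2t$, where $\lambda_i$ and $\lambda_j$ are the eigenvalues being exchanged. The theorem follows from the sign of this difference.

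The tools are classical. Our basis is that of the Rayleigh--Ritz method, and plane rotations go back to Jacobi, see \cite{Parlett}. Marcus, Moyls and Westwick \cite{MMW} already studied extremal orthonormal sets for symmetric functions through the invariance of their span. Closest to our argument, the same rotation is used for the determinant in \cite[Theorem 3.5]{HEM} and at the end of \cite[Section 5]{EH}. There it is applied only after the stationary points have been classified by other means. The simplification here is that the rotation also replaces the classification, for every elementary symmetric polynomial at once.

\paragraph{Organisation.}
Section \ref{sec:det} states the result for the determinant and Section \ref{sec:general} states the main theorem, numbered as in \cite{EH}. Section \ref{sec:proof-general} contains the entire proof of the main theorem, from which Section \ref{sec:proof-det} deduces the determinant case.

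\section{PCA by Optimising the Determinant}\label{sec:det}

Let $\RN^{n\times p}_p$ be the open set of $n\times p$ matrices of rank $p$, and consider the program
\begin{equation}\label{prog:det}
\arg\max\left\{f_{\det}(X):\;X\in\RN^{n\times p}_p\right\},
\qquad
f_{\det}(X):=\frac{\det(X^*A^*AX)}{\det(X^*X)}.
\end{equation}
Below, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. See Section \ref{sec:proof-det} for the proof of the following result of \cite{HEM,EH}.

\begin{theorem}\label{thm:det}\textbf{\emph{(Determinant)}}
Program \eqref{prog:det} has these properties:
\begin{itemize}
\item[i)] If $\rank(A)\ge p$, its global maximisers are exactly the leading matrices.
\item[ii)] For every $A$, local maximisers are global maximisers, local minimisers are global minimisers, and every remaining stationary point is a strict saddle point. If $X_s$ is a strict saddle point, then $\sigma_{p+1}>0$ and $X_s$ has an ascent direction $\Delta$ with
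\begin{equation}\label{eq:bound}
\nabla^2f_{\det}(X_s)[\Delta,\Delta]\ge
2f_{\det}(X_s)\left(\frac{\sigma_p^2}{\sigma_{p+1}^2}-1\right)
\frac{\|\Delta\|_F^2}{\|X_s\|^2}.
\end{equation}
\end{itemize}
\end{theorem}

\noindent The bound in \cite{EH} is derived after normalising $X_s$ to lie in $\St(n,p)$. In that case $\|X_s\|=1$, and \eqref{eq:bound} gives their bound with a factor of two to spare. Some normalisation is unavoidable, because multiplying $X_s$ by $c$ divides the Hessian by $c^2$.

Landscapes of this kind have a long history in PCA. Baldi and Hornik \cite{BH} found one for linear autoencoders, and Miao and Hua \cite{MH} for a penalised log-determinant. For the trace on the Grassmannian, the absence of spurious local maxima is standard, and a proof appears in \cite{SS}. We use none of these results.

\section{Generalisation to Symmetric Polynomials}\label{sec:general}

For a symmetric $p\times p$ matrix $B$, let $s_q(B)$ be the coefficient of $z^q$ in $\det(I_p+zB)$. Diagonalising $B$ shows that $s_q(B)$ is the $q$th elementary symmetric polynomial of the eigenvalues of $B$. Expanding the determinant shows that it is also the sum of the principal $q\times q$ minors of $B$. The trace is $s_1$ and the determinant is $s_p$. The main theorem of \cite{EH} concerns the program
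\begin{equation}\label{prog:general}
\arg\max\left\{\frac{s_q(X^*A^*AX)}{s_q(X^*X)}:\;X\in\St(n,p)\right\}.
\end{equation}

\begin{theorem}\label{thm:general}\textbf{\emph{(Elementary Symmetric Polynomials)}}
For $1\le q\le p$, Program \eqref{prog:general} has these properties:
\begin{itemize}
\item[i)] If $\rank(A)\ge q$, its global maximisers are exactly the leading matrices in $\St(n,p)$.
\item[ii)] For every $A$, local maximisers are global maximisers, local minimisers are global minimisers, and every remaining stationary point is a strict saddle point.
\end{itemize}
\end{theorem}

\noindent The rank conditions in Part i) of both theorems are not printed in the statements of \cite{EH}, but they cannot be dropped. If $\rank(A)<q$, the objective vanishes identically and every feasible point is a maximiser. The proofs in \cite{EH} assume more, namely that $X^*A^*AX$ is invertible at the stationary point under study. We make no such assumption.

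The same proof handles conic combinations, see the end of Section \ref{sec:proof-general}.

\begin{corollary}\label{cor:conic}\textbf{\emph{(Positive Symmetric Functions)}}
Let $w_0,\dots,w_p\ge0$, and suppose that $q$ is the least index in $\{1,\dots,p\}$ with $w_q>0$. Then Theorem~\ref{thm:general} remains true when $s_q$ is replaced with $\sum_{r=0}^pw_rs_r$ in Program \eqref{prog:general}.
\end{corollary}

\section{Proof of Theorem \ref{thm:general}}\label{sec:proof-general}

Set $M=A^*A$. The denominator in Program \eqref{prog:general} is constant, so we may take the objective to be $F(X)=s_q(X^*MX)$. For any $X\in\RN^{n\times p}$, the eigenvalues of $X^*MX$ are nonnegative, and $\rank(AX)$ of them are positive. Hence
\begin{equation}\label{eq:positive}
F(X)\ge0,\qquad\text{and}\qquad F(X)>0\iff\rank(AX)\ge q.
\end{equation}
If $\rank(A)<q$, then $F\equiv0$ and there is nothing to prove. We therefore assume that $\rank(A)\ge q$.

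\paragraph{Rotating one column.}
Let $X$ be a stationary point with $F(X)>0$. Multiplication on the right by an orthogonal matrix preserves $\St(n,p)$, $F$ and ranges. By the spectral theorem, applied to the quadratic form of $M$ on $\range(X)$ and on its orthogonal complement, we may thus assume that $X=[x_1\ \cdots\ x_p]$, where $x_1,\dots,x_n$ is an orthonormal basis of $\RN^n$ and
\[
b_{kl}:=x_k^*Mx_l
\]
vanishes whenever $k\ne l$ are both at most $p$ or both greater than $p$. Write $\lambda_k=b_{kk}$.

Fix $i\le p<j$. The value $F(X)=s_q(\diag(\lambda_1,\dots,\lambda_p))$ is affine in $\lambda_i$. Its slope $c_i$ is the sum of all products of $q-1$ of the other $p-1$ diagonal entries, with $c_i=1$ if $q=1$. By \eqref{eq:positive}, at least $q-1$ of those entries are positive, so $c_i>0$.

Form $X(t)\in\St(n,p)$ by replacing the column $x_i$ with $x_i\cos t+x_j\sin t$. This changes only row and column $i$ of $X^*MX$. Their diagonal entry gains $b_{ij}\sin2t+(\lambda_j-\lambda_i)\sin^2t$, and their off-diagonal entries become $b_{kj}\sin t$, for $k\le p$ with $k\ne i$. In the expansion of a principal minor, every term other than the product of the diagonal entries has at least two off-diagonal factors. Summing the principal $q\times q$ minors therefore gives
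\begin{equation}\label{eq:expansion}
F(X(t))=F(X)+c_i\left(b_{ij}\sin2t+(\lambda_j-\lambda_i)\sin^2t\right)+E(t),
\end{equation}
where each term of $E(t)$ has at least two factors of the form $b_{kj}\sin t$ with $k\le p$.

In particular $E(t)=O(t^2)$, so stationarity gives $2c_ib_{ij}=0$. Thus $b_{ij}=0$ for all $i\le p<j$. It follows that $Mx_k=\lambda_kx_k$ for every $k$, and also that $E\equiv0$. Now \eqref{eq:expansion} reads
\begin{equation}\label{eq:key}
F(X(t))=F(X)+c_i(\lambda_j-\lambda_i)\sin^2t.
\end{equation}
If $X$ is not leading, then $\lambda_j>\lambda_i$ for some $i\le p<j$. If $X$ is not trailing, then $\lambda_j<\lambda_i$ for some such pair. We have proved the following.
\begin{itemize}
\item[$(\star)$] \emph{A stationary point with $F>0$ has an ascent direction unless it is leading, and a descent direction unless it is trailing.}
\end{itemize}

\paragraph{Global optima.}
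All leading points of $\St(n,p)$ have the same value of $F$, and this value is positive. A global maximiser exists by compactness, and it is leading by $(\star)$. This proves Part i).

If $M$ is positive definite, then $F>0$ on $\St(n,p)$, and the same reasoning shows that trailing points are global minimisers. This conclusion extends to singular $M$: apply it to $M+\varepsilon I_n$, which has the same trailing points, and let $\varepsilon\downarrow0$.

\paragraph{Other stationary points.}
By $(\star)$, a stationary point with $F>0$ therefore has an ascent direction unless it is a global maximiser, and a descent direction unless it is a global minimiser. This is Part ii) at all points where $F>0$.

A point $X\in\St(n,p)$ with $F(X)=0$ is a global minimiser, so it only remains to check that it is not a local maximiser. Since $F$ is a nonzero polynomial, there are matrices $Z$ arbitrarily close to $X$ with $F(Z)>0$. The matrices $Z(Z^*Z)^{-1/2}\in\St(n,p)$ then approach $X$ too, and $F$ is positive at them by \eqref{eq:positive}. Theorem \ref{thm:general} follows. \qed

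\begin{proof}[Proof of Corollary \ref{cor:conic}]
Up to a positive factor and an additive constant, the objective on $\St(n,p)$ is the polynomial $F(X)=\sum_{r\ge q}w_rs_r(X^*MX)$. It depends only on the eigenvalues of $X^*MX$ and satisfies \eqref{eq:positive}. The expansion \eqref{eq:expansion} did not use stationarity, so it holds for each $s_r$, and for $F$ by linearity. The new slope $c_i$ is a sum of nonnegative terms, and the term with $r=q$ is positive when $F(X)>0$. The proof above now applies word for word.
\end{proof}

\section{Proof of Theorem \ref{thm:det}}\label{sec:proof-det}

Write $X_s\in\RN^{n\times p}_p$ as $XR$, with $X\in\St(n,p)$ and $R$ invertible. The linear bijection $Z\mapsto ZR$ preserves ranges and $f_{\det}$, so $X_s$ and $X$ are points of the same type. On $\St(n,p)$, the function $f_{\det}$ takes all of its values and equals $F$ with $q=p$. If $X$ is stationary, locally maximal or locally minimal for $f_{\det}$, it remains so on $\St(n,p)$. Moreover, curves in $\St(n,p)$ are feasible for Program \eqref{prog:det}. Theorem \ref{thm:general} thus gives everything except the last sentence of Theorem \ref{thm:det}.

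Let $X_s$ be a strict saddle point, so that $F(X)>0$ and $X$ is not leading. Choose $X$ and the basis $x_1,\dots,x_n$ as in Section \ref{sec:proof-general}. Let $\lambda_i$ be the smallest of $\lambda_1,\dots,\lambda_p$, and let $\lambda_j$ be the largest of $\lambda_{p+1},\dots,\lambda_n$. Then $\lambda_j>\lambda_i>0$. At least $p+1$ eigenvalues of $M$ are at least $\lambda_i$, and at most $p-1$ exceed $\lambda_j$, so
\[
0<\lambda_i\le\sigma_{p+1}^2\le\sigma_p^2\le\lambda_j.
\]
For $q=p$ we have $c_i=F(X)/\lambda_i$. Put $\Delta=\dot X(0)R$. Differentiating \eqref{eq:key} twice yields
\[
\nabla^2f_{\det}(X_s)[\Delta,\Delta]
=2f_{\det}(X_s)\left(\frac{\lambda_j}{\lambda_i}-1\right)>0.
\]
Since $\lambda_j/\lambda_i\ge\sigma_p^2/\sigma_{p+1}^2\ge1$ and $\|\Delta\|_F\le\|\dot X(0)\|_F\|R\|=\|X_s\|$, we obtain \eqref{eq:bound}. \qed

\begin{thebibliography}{9}

\bibitem{EH}
A.~Eftekhari and R.~A. Hauser.
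Principal component analysis by optimization of symmetric functions has no spurious local optima.
\emph{SIAM Journal on Optimization}, 30(1), 2020.
Numbering refers to arXiv:1805.07459, version of December 2019.

\bibitem{LS}
A.~S. Lewis and H.~S. Sendov.
Quadratic expansions of spectral functions.
\emph{Linear Algebra and its Applications}, 340, 2002.

\bibitem{Parlett}
B.~N. Parlett.
\emph{The Symmetric Eigenvalue Problem}.
SIAM, 1998.

\bibitem{MMW}
M.~Marcus, B.~N. Moyls, and R.~Westwick.
Some extreme value results for indefinite Hermitian matrices.
\emph{Illinois Journal of Mathematics}, 1(3), 1957.

\bibitem{HEM}
R.~A. Hauser, A.~Eftekhari, and H.~F. Matzinger.
PCA by determinant optimisation has no spurious local optima.
In \emph{Proceedings of the ACM SIGKDD International Conference on Knowledge Discovery and Data Mining}, 2018.
Numbering refers to arXiv:1803.04049.

\bibitem{BH}
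P.~Baldi and K.~Hornik.
Neural networks and principal component analysis: learning from examples without local minima.
\emph{Neural Networks}, 2(1), 1989.

\bibitem{MH}
Y.~Miao and Y.~Hua.
Fast subspace tracking and neural network learning by a novel information criterion.
\emph{IEEE Transactions on Signal Processing}, 46(7), 1998.

\bibitem{SS}
A.~Sarlette and R.~Sepulchre.
Consensus optimization on manifolds.
\emph{SIAM Journal on Control and Optimization}, 48(1), 2009. arXiv:0811.4275.

\end{thebibliography}

\end{document}
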